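\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathbf J}
\newcommand{\qad}{q_{\rm ad}}
\newcommand{\qfix}{q_{\rm fix}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Term Rank over Rank Counts Signed Rank-One Gradient Queries:\\
Simultaneous Recovery on Every Mask}
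\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In masked rank-one least squares, one random evaluation of the loss and
gradients can identify a target that was fixed in advance. We determine
how many evaluations are needed when the guarantee must cover all targets
at once. Let $\rho$ be the largest ratio of term rank to real rank among
the nonzero submatrices of an $m\times n$ mask. On every mask,
$\lceil\rho\rceil$ is the exact number of queries that makes all gradient
fibers finite, and the best deterministic strategy uses $\lceil\rho\rceil$
or $\lceil\rho\rceil+1$ queries. A design chosen before any reply needs
between $\rho$ and $O(\rho\log^2(m+n))$ queries, and the loss never helps
it. The logarithms cannot be replaced by a constant: adaptivity saves an
unbounded factor on suitable masks. Three queries suffice on all masks
without four-cycles, whereas masks without $K_{t,t}$ can require
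$n^{1-\varepsilon}$. From a generic design within a constant factor of the
optimal fixed size, alternating linear solves recover every target without
zero entries in polynomial time.
\end{abstract}

\section{Introduction}

A first-order evaluation of a least-squares objective is a measurement of
the target. For masked rank-one least squares, Lou, Tian and Liu
\cite{ltl} proved that one random evaluation is enough on masks built from
cycles and theta blocks, if the target is fixed first and is nonzero on
cycle edges. They also noted that on the full $2\times2$ mask every
positive query confuses some pair of targets. How many evaluations does a
mask require if no target may be missed? We answer this for every mask, to
within one query. The answer compares the rank that a zero pattern permits
with the rank that the zero-one matrix of the pattern actually has.

The number is not governed by the density of the mask or by its largest
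complete block. On the incidence graph of a projective plane with $n$
points, three queries identify every rank-one target, although an arbitrary
array on that mask needs order $\sqrt n$. On other masks, whose complete
blocks also have bounded size, the rank-one problem needs
$n^{1-\varepsilon}$ queries.

The difficulty is that a target may be adapted to the queries. Generic
linear measurements can be counted by dimension \cite{breiding}. Here all
measurements in one reply come from the same two vectors, and the count
they suggest can be wrong by a factor of order $n$. One must decide exactly
when some target is invisible to several queries, and then do the same for
differences of two targets.

\paragraph{Adaptive strategies and fixed designs.}
For one target, invisibility splits into a condition on the row factor and
a condition on the column factor. Matroid union decides each, and
K\"onig's theorem combines them into the ratio $\rho$. This gives the
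adaptive count (Theorem~\ref{thm:adaptive}). A difference of two targets is
a displacement of the mask matrix, and its rank can be far smaller than the
rank of the mask. We show that integrality limits the resulting increase in
the ratio to two logarithms (Theorem~\ref{thm:fixed}). We also construct
masks on which the increase is unbounded (Theorem~\ref{thm:gap}).

\paragraph{The loss and the cost of decoding.}
The loss saves nothing for a fixed design and at most one query for a
deterministic strategy. For a randomized observer who must never err, it
lowers the count from at least $\rho$ to at most three
(Proposition~\ref{prop:lasvegas}). Deciding whether a single reply is
feasible is weakly NP-hard \cite[Theorem~4.9]{ltl}. The generic designs of
Theorem~\ref{thm:fixed} have a polynomial-time decoder for targets without
zero entries (Theorem~\ref{thm:decoder}).

\paragraph{Relation to matrix recovery and low-rank combinatorics.}
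A gradient query amounts to one product with the target and one with its
transpose. Recovery from such products is studied for many structured
families \cite{halikias} and for arbitrary finite families \cite{amsel}.
The closest result is that of Musco and Ramesh \cite{musco}: degeneracy
governs the query complexity of arbitrary arrays with a given support.
They ask which parameters govern other families, including nonlinear ones.
We treat the nonlinear family of row and column scalings of the mask, for
which degeneracy is only an upper bound. Its invisible members are stresses
in the sense of bipartite rigidity \cite{kalai}. We use the singular-value
decay caused by displacement structure \cite{beckermann}, the scaling
method for design matrices \cite{dvir}, and the linearization used in
self-calibration \cite{ling}. Our extremal masks start from a composition
of the Nisan--Wigderson type \cite{nisan}, whose ingredients are credited
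in Appendix~\ref{app:robust}.

Section~\ref{sec:model} defines the counts and states the main results.
Section~\ref{sec:separation} evaluates them, and Section~\ref{sec:decoder}
gives the decoder. Section~\ref{sec:proof} proves the bounds valid for all
masks, and Section~\ref{sec:gap} proves the adaptivity gap.

\section{Observation model and main results}\label{sec:model}

We use the model of \cite{ltl}. The mask is a bipartite graph $G$ with $m$
rows, $n$ columns and a nonempty edge set $E$. Let $M$ be its zero-one
biadjacency matrix, and identify arrays on $E$ with matrices that vanish
off $E$. Write $D_a$ for the diagonal matrix of a vector $a$. The targets
form the set
\[
 \B=\{D_aMD_b:a\in\R^m,\ b\in\R^n\}.
\]
Signs and zeros are unrestricted. The task is to recover the array, not its
factors. The \emph{complete reply} to a query $(u,v)$ consists of the loss
$f_B(u,v)=\frac12\norm{D_uMD_v-B}^2$, in the Frobenius norm, and its two
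gradients. After known terms are removed, the gradients give
\[
 Bv\quad\text{and}\quad B^Tu,
\]
and the loss adds $\norm B^2$. Our lower bounds allow all real queries.
Rescaling a query loses nothing, so the upper bounds also hold under the
constraints $\norm u,\norm v\leq1$ of \cite{ltl}.

A \emph{design} of size $k$ is a pair $U\in\R^{m\times k}$,
$V\in\R^{n\times k}$ whose columns are $k$ queries. A matrix $X$ is
\emph{invisible} to it if $XV=0$ and $X^TU=0$. The \emph{gradient fiber} of
$B$ is the set of targets $B'$ with $B'-B$ invisible. Let $\qad(G)$ be the
least number of complete replies with which a deterministic adaptive
strategy identifies every target. Let $\qfix(G)$ be the least size of a
design whose complete replies distinguish all targets.

A \emph{line} of a matrix is a row or a column. The \emph{term rank}
$\nu(A)$ is the largest number of nonzero entries with no two on a line. By
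K\"onig's theorem it is also the least size of a \emph{cover}, a set of
lines containing all nonzero entries.

\begin{definition}
For a nonzero real matrix $A$, let $\D(A)$ be the set of entrywise products
$A\circ W$ with $W$ real of rank at most two. Put
\[
 \rho(A)=\max_{0\ne A'\text{ a submatrix of }A}\frac{\nu(A')}{\rank A'},
 \qquad
 \rho_2(A)=\max_{0\ne X\in\D(A)}\frac{\nu(X)}{\rank X}.
\]
For the mask we write $\rho=\rho(M)$, $\rho_2=\rho_2(M)$ and $\D=\D(M)$.
\end{definition}

The set $\D$ is exactly $\B-\B$. Each $\D(A)$ contains $A$ and is closed
under scaling lines, including by zero. Hence $1\leq\rho(A)\leq\rho_2(A)$.

\begin{theorem}[Adaptive count]\label{thm:adaptive}
Let $G$ be any mask and let $k\geq1$.
\begin{enumerate}
\item[(a)] If $k<\rho$, every design of size $k$ has a nonzero invisible
target, and hence an infinite gradient fiber.
\item[(b)] If $k\geq\rho$, then for almost every design of size $k$ all
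gradient fibers are finite. If the design entries are drawn independently
and uniformly from sets of $N$ real numbers, this fails with probability at
most $(m+n)2^{m+n}/N$.
\item[(c)] We have
\[
 \lceil\rho\rceil\leq\qad(G)\leq\lceil\rho\rceil+1.
\]
The upper bound is attained with positive queries and gradients alone, and
only the last query depends on earlier replies.
\end{enumerate}
\end{theorem}

\begin{theorem}[Fixed designs]\label{thm:fixed}
Let $G$ be any mask, and let $d$ be its maximum degree.
\begin{enumerate}
\item[(a)] A design distinguishes all targets by complete replies if and
only if it does so by gradients alone.
\item[(b)] We have $\lceil\rho_2\rceil\leq\qfix(G)\leq\lceil2\rho_2\rceil+1$.
Almost every design of size $k\geq2\rho_2+1$ distinguishes all targets.
\item[(c)] We have $\rho_2\leq600\,\rho\,\log_2(2d)\log_2(m+n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Adaptivity gap]\label{thm:gap}
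The ratio $\qfix(G)/\qad(G)$ is unbounded over masks $G$.
\end{theorem}

\begin{remark}[Order of quantifiers]
The exceptional queries in \cite{ltl} depend on the target. The exceptional
designs above depend only on the mask. The lower bounds on $\qfix$ persist
for targets with $\norm a,\norm b\leq1$, because a colliding pair can be
scaled down. The lower bound on $\qad$ is claimed only for the full
class~$\B$.
\end{remark}

\section{Information separation across masks and observers}
\label{sec:separation}

The ratio can be evaluated on familiar families. The following statements
are proved in Appendix~\ref{app:families}.

\begin{corollary}[Counts on mask families]\label{cor:families}\leavevmode
\begin{enumerate}
\item[(a)] On the full mask, $\qad=\qfix=\min\{m,n\}$.
\item[(b)] One query suffices exactly on forests. On a $2$-degenerate mask
with a cycle, $\qad=\qfix=2$.
\item[(c)] If any two rows share at most $t$ columns, then $\qad\leq t+2$
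and $\qfix\leq2t+3$.
\item[(d)] On a uniformly random $n\times n$ mask,
$\qad=(2+o(1))\log_2n$ with probability tending to one.
\item[(e)] For every $\varepsilon>0$ there are $t$ and arbitrarily large
$n\times n$ masks that contain no $K_{t,t}$ and have
$\qad\geq n^{1-\varepsilon}$.
\end{enumerate}
\end{corollary}

The masks of \cite{ltl} are series-parallel, hence $2$-degenerate, so part
(b) settles them. Both values in Theorem~\ref{thm:adaptive}(c) occur: the
full mask has $\qad=\rho$, and the six-cycle has $\rho=1$ and $\qad=2$.

The loss becomes valuable when the observer may randomize. Call a strategy
\emph{certifying} if it stops only when a single target is consistent with
the replies received.

\begin{proposition}[Value of the loss]\label{prop:lasvegas}
On every mask, some randomized certifying strategy stops almost surely
within three complete replies for each fixed target. With gradients alone,
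every certifying strategy makes at least $\lceil\rho\rceil$ queries when
the target is zero.
\end{proposition}
\begin{proof}
The second assertion is Theorem~\ref{thm:adaptive}(a). For the first, the
loss certifies $B=0$ at once, so assume $B\ne0$. A random query almost
surely reveals the sets $I,J$ of nonzero rows and columns of $B$. On the
induced mask, $B_{IJ}$ has no zero entries and there are no isolated
vertices. Make two more random queries supported on $I$ and $J$.

Consider the torus of complex rank-one arrays without zero entries on the
induced mask, and the map sending an array to its row and column sums. The
tangent space at the all-ones array is the row space of the incidence
matrix, so the differential there is injective. The general fiber is
therefore finite. For the second query $(u,v)$, the array $D_uBD_v$ almost
surely lies in a finite fiber and has nonzero line sums on $I$ and $J$. For
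any consistent target $B'$, these sums force the restriction of $D_uB'D_v$
to lie in the torus. So there are finitely many possibilities for
$B'_{IJ}$, and the third query almost surely leaves only $B_{IJ}$. Finally
$\norm{B'}=\norm B$ forces all other entries of $B'$ to vanish.
\end{proof}

\section{Exact decoding from a fixed design}\label{sec:decoder}

The gradient equations become linear once one factor is inverted. This can
be done on either side. Neither linear system need determine the target,
but one of them always determines a new entry.

\medskip\noindent
\textbf{Algorithm 1: Alternating linear decoder.}
Input: a mask without isolated vertices, a design, and the products $Y=BV$
and $Y'=B^TU$ of a target that is nonzero on every edge. Let $E_0=E$ be the
set of edges whose entries are unknown.
\begin{enumerate}
\item Solve separately the following two linear systems in
$(\alpha,\beta)\in\R^m\times\R^n$:
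\begin{align*}
 MD_\beta V&=D_\alpha Y,&\beta_j&=B_{ij}\alpha_i\quad(ij\in E\setminus E_0);\\
 M^TD_\alpha U&=D_\beta Y',&\alpha_i&=B_{ij}\beta_j\quad(ij\in E\setminus E_0).
\end{align*}
\item For each $ij\in E_0$, project both solution spaces to the coordinates
$(\alpha_i,\beta_j)$. If the first projection is one-dimensional, record
$B_{ij}=\beta_j/\alpha_i$. If the second is, record
$B_{ij}=\alpha_i/\beta_j$.
\item Remove the recorded edges from $E_0$, and repeat until $E_0$ is empty.
\end{enumerate}

\begin{theorem}[Polynomial-time decoding]\label{thm:decoder}
For almost every design of size $k\geq2\rho_2+1$, Algorithm~1 recovers
every target that is nonzero on all edges, in at most $|E|$ rounds. For
rational data its bit cost is polynomial in the lengths of the input and
the target.
\end{theorem}
\begin{proof}
Write $B=D_aMD_b$, so that $a$ and $b$ have no zero coordinates. The first
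system has the solution $(1/a,b)$ and the second has $(a,1/b)$. Hence no
projection is zero, and every recorded value is correct.

Suppose $E_0\ne\varnothing$ and a round records nothing. A solution of the
first system gives $X=MD_\beta-D_\alpha B\in\D$ with $XV=0$ and support in
$E_0$. For each $ij\in E_0$ the form $\beta_j-B_{ij}\alpha_i$ is nonzero on
the solution space, so a general solution has support exactly $E_0$. In the
same way the second system gives $X'=D_\alpha M-BD_\beta\in\D$ with
$X'^TU=0$ and support $E_0$. By Lemma~\ref{lem:onesided} below, a minimum
cover of $E_0$ contains no columns and no rows. This is impossible.

All coefficients in both systems are design entries, reply entries or
target entries. Gaussian elimination gives the bit bound.
\end{proof}

Targets with zero entries are decoded in the same way whenever their
nonzero rows and columns are known, by passing to the induced mask.

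\section{Simultaneous global separation}\label{sec:proof}

We first decide when a scaling of a given real matrix can be invisible.
Applied to $M$, this gives the adaptive count. Applied to members of $\D$,
it gives the lower bound for fixed designs.

\subsection{Invisible scalings}

Fix $k\geq1$. A nonempty set $S$ of rows, or of columns, of a matrix is
\emph{cheap} if deleting it lowers the rank by at least $|S|/k$.

\begin{lemma}\label{lem:cheap}
We have $\rho(A)>k$ if and only if some nonzero submatrix of $A$ has no
cheap set.
\end{lemma}
\begin{proof}
If $\rho(A)>k$, take a minimal submatrix with $\nu>k\cdot\rank$. Deleting a
cheap set $S$ would lower $\nu$ by at most $|S|$ and $k\cdot\rank$ by at
least $|S|$. The inequality would persist, contradicting minimality.

Conversely, let $A'$ have rank $r\geq1$ and no cheap set. Take a minimum
cover, with rows $I_0$ and columns $J_0$. Let $P,P'$ be the coordinate
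projections that delete them, so $PA'P'=0$. The Frobenius rank inequality
gives $\rank PA'+\rank A'P'\leq r$. Therefore
\[
 r\leq(r-\rank PA')+(r-\rank A'P')<\frac{|I_0|+|J_0|}k=\frac{\nu(A')}k,
\]
where strictness holds because the cover is nonempty.
\end{proof}

Let $A_j$ be the columns of a matrix $A$, let $r(T)$ be the rank of the
columns in $T$, and let $V_j$ be the rows of $V$. The vectors
$A_j\otimes V_j$ with $j\in S$ span a space of dimension at most
\begin{equation}\label{eq:union}
 r_k(S)=\min_{T\subseteq S}\bigl(|S\setminus T|+k\,r(T)\bigr).
\end{equation}
The matroid union theorem of Edmonds and Nash-Williams
\cite[Section~11.3]{oxley} states that $r_k(S)$ is the largest size of a
union of $k$ disjoint independent subsets of $S$. Taking $V_j=e_h$ on the
$h$th of these subsets attains the bound. So it is attained off the zero
set of a nonzero polynomial in $V$ of degree at most $n$.

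Call a design \emph{general for $A$} if the bound is attained for every
column set of every row submatrix of $A$, and likewise for $A^T$ and $U$.
The other designs lie in the zero set of a nonzero polynomial of degree at
most $(m+n)2^{m+n}$.

\begin{lemma}\label{lem:general}
Fix a design of size $k$ that is general for $A$. Over $\R$ or over $\C$, a
nonzero invisible scaling $D_aAD_b$ exists if and only if $\rho(A)>k$.
\end{lemma}
\begin{proof}
Let $I$ and $J$ be the supports of $a$ and $b$. The scaling is invisible
exactly when
\[
 A_{IJ}D_bV_J=0\quad\text{and}\quad A_{IJ}^TD_aU_I=0.
\]
The first condition involves only $b$ and the second only $a$. The first
asks for a linear relation, with all coefficients nonzero, among the
vectors $A_{Ij}\otimes V_j$ for $j\in J$. Over an infinite field, one exists
if and only if $r_k(J\setminus j)=r_k(J)$ for all $j\in J$, with ranks
taken in $A_{IJ}$.

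Put $\phi(T)=|J\setminus T|+k\,r(T)$. By \eqref{eq:union},
$r_k(J\setminus j)=\min_{T\not\ni j}\phi(T)-1$. Thus the relation exists
if and only if $J$ is the only minimizer of $\phi$. This says that $A_{IJ}$
has no cheap set of columns. The condition on $a$ says the same of rows.
Now apply Lemma~\ref{lem:cheap}.
\end{proof}

The set of scalings need not be closed, but its limit points create no new
obstruction.

\begin{lemma}\label{lem:closure}
Over $\R$ or over $\C$, if a nonzero limit of scalings of $A$ is invisible
to a design, then so is a nonzero scaling of $A$.
\end{lemma}
\begin{proof}
Let $X$ be the limit. Let $I,J$ be the vertices of a component of its
support graph that contains an edge. Since $X$ is block diagonal, the block
$X_{IJ}$ extended by zeros is invisible. In the approximating sequence,
normalize the factor of one row in $I$ to be one. Dividing along a spanning
tree of the component shows that all factors on $I$ and $J$ converge to
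nonzero limits. So $X_{IJ}$ is a scaling of $A_{IJ}$. Set the other factors
to zero.
\end{proof}

\begin{proposition}\label{prop:invisible}
If $k<\rho(A)$, every design of size $k$ has a nonzero invisible real
scaling of $A$.
\end{proposition}
\begin{proof}
Approximate the design by general ones. Lemma~\ref{lem:general} gives
invisible scalings for these, which we normalize to norm one. Pass to a
convergent subsequence and apply Lemma~\ref{lem:closure}.
\end{proof}

\subsection{The adaptive count}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Part (a) is Proposition~\ref{prop:invisible} with $A=M$. All multiples of
the invisible target lie in one fiber.

For (b), take a design that is general for $M$. The complex scalings of $M$
form a constructible cone, so their Euclidean closure $\mathcal X$ is an
algebraic cone. If a fiber of $X\mapsto(XV,X^TU)$ on $\mathcal X$ were
infinite, it would be a complex affine variety of positive dimension, hence
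unbounded. Normalizing an unbounded sequence in it gives a nonzero
invisible point of $\mathcal X$. This contradicts Lemmas~\ref{lem:closure}
and~\ref{lem:general}. The grid estimate is the Schwartz--Zippel bound for
the polynomial that excludes nongeneral designs.

For the upper bound in (c), ask a positive general design of size
$\lceil\rho\rceil$. Finitely many candidates remain. Choose a last positive
query with $v$ outside the kernels of their nonzero differences.

For the lower bound, answer every query with the data $Bv=0$, $B^Tu=0$ and
$\norm B=1$. As long as fewer than $\rho$ queries have been made, part (a)
supplies a target $B$ that gives all these answers. The target $-B$ gives
them too, so the strategy cannot stop.
\end{proof}

\subsection{Differences of two targets}

A design that annihilates a member of $\D$ from one side forces its support
to be lopsided. The two sides force opposite shapes.

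\begin{lemma}[One-sided covers]\label{lem:onesided}
For almost every design of size $k\geq2\rho_2+1$, the following holds for
all $X\in\D$. If $X^TU=0$, no minimum cover of $X$ contains a row. If
$XV=0$, no minimum cover of $X$ contains a column.
\end{lemma}
\begin{proof}
By symmetry we treat $U$. Fix a set $I$ of $p$ rows and a set $J$ of
$r\geq1$ columns, with $p\leq\rho_2r$. Consider the matrices
$Z=M_{IJ}\circ(PP'^T)$ of rank $r$, where $P$ and $P'$ have two columns.
The condition $Z^TU_I=0$ is unchanged by rescaling $P$ or any row of $P'$.
So the relevant parameters range over a semialgebraic set of dimension at
most $2p-1+r$. For each parameter, $U_I$ is confined to a subspace of
codimension $kr\geq2p+r$. The matrices $U$ for which some such $Z$ has
$Z^TU_I=0$ therefore form a null set. Discard these sets for all $I,J$.

Now let $X^TU=0$, and suppose a minimum cover of $X$ has rows
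$I\ne\varnothing$ and columns $J_0$. Replace the columns in $J_0$ by zero
to obtain $X'\in\D$. Then $X'^TU=0$, and $X'$ is supported on the rows $I$.
Minimality of the cover gives $\nu(X')=|I|$, so $|I|\leq\rho_2\rank X'$. If
$J$ indexes a basis of the columns of $X'$, then $Z=X'_{IJ}$ is a matrix
that we have excluded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a) and (b)]
Suppose $B=D_aMD_b$ and $B'=D_{a'}MD_{b'}$ are distinct and have the same
gradients. With $c=\cos\theta$ and $s=\sin\theta$, put
\[
 B_\theta=D_{ca+sa'}MD_{cb-sb'},\qquad
 B'_\theta=D_{ca'-sa}MD_{cb'+sb}.
\]
Expansion gives $B_\theta-B'_\theta=B-B'$ for every $\theta$. The pair is
$(B,B')$ at $\theta=0$ and $(-B',-B)$ at $\theta=\pi/2$. So the two norms
agree at some $\theta$, and there the complete replies agree. This proves
(a).

A design therefore succeeds exactly when no nonzero member of $\D$ is
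invisible. If $k<\rho_2$, some $X\in\D$ has $\rho(X)>k$.
Proposition~\ref{prop:invisible} gives a nonzero invisible scaling of $X$,
which lies in $\D$. If $k\geq2\rho_2+1$, Lemma~\ref{lem:onesided} shows
that for almost every design an invisible member of $\D$ has an empty
cover, and so is zero.
\end{proof}

\subsection{Integrality limits displacement}

Theorem~\ref{thm:fixed}(c) is the case $A=M$, $H=d$ of the next result,
since the operator norm of $M$ is at most $d$.

\begin{theorem}[Displacement bound]\label{thm:displacement}
If $A$ is a nonzero $m\times n$ integer matrix of operator norm at most
$H$, then $\rho_2(A)\leq600\,\rho(A)\log_2(2H)\log_2(m+n)$.
\end{theorem}

Write $X\in\D(A)$ as $A\circ(PP'^T)$, where $P,P'$ have two columns.
Discard the lines that correspond to zero rows of $P$ or $P'$. Rotate both
factors by a generic common rotation and rescale their rows. We may then
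assume
\begin{equation}\label{eq:displacement}
 X_{ij}=A_{ij}(s_i-t_j),\qquad\text{that is,}\quad X=D_sA-AD_t,
\end{equation}
for real \emph{labels} $s_i,t_j$. These steps change neither the rank nor
the term rank of $X$, and they do not increase $\rho(A)$ or $H$. We first
treat blocks whose row and column labels are far apart.

\begin{lemma}[Separated blocks]\label{lem:separated}
Suppose that $|s_i-c|\leq\delta$ and $|t_j-c|\geq2\delta>0$ for all $i\in I$
and $j\in J$, or that this holds with rows and columns exchanged. Then
\[
 \nu(X_{IJ})\leq K\rank X_{IJ},\qquad K=2\rho(A)\log_2(2H).
\]
\end{lemma}
\begin{proof}
By transposition and translation, assume the first case with $c=0$. Drop
the subscripts $I,J$. The matrices $X$ and $A$ have the same support, so we
may assume $r=\rank X\geq1$. Iterating $A=D_sAD_t^{-1}-XD_t^{-1}$ shows that
$A-D_s^hAD_t^{-h}$ has rank at most $hr$. As in \cite{beckermann}, the
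singular values of $A$ therefore satisfy $\sigma_{hr+1}\leq2^{-h}H$. Hence
$\sigma_i\leq2H\,2^{-i/r}$ for all $i$.

Let $R=\rank A$. The product $\sigma_1^2\cdots\sigma_R^2$ is the sum of the
squares of the $R\times R$ minors, a positive integer. Thus
\[
 0\leq R\log_2(2H)-\frac{R(R+1)}{2r},
\]
so $R\leq2r\log_2(2H)$. Finally $\nu(X)=\nu(A)\leq\rho(A)R$.
\end{proof}

For general labels we split the matrix by deleting lines. Call a nonzero
entry of the current matrix an \emph{edge}, with \emph{ends} $s_i\ne t_j$.
For a half-open interval $\Omega$, let $3\Omega$ be its union with its two
adjacent translates. Let $w(\Omega)$ be the rank of the rows labelled in
$\Omega$ plus the rank of the columns labelled in $\Omega$. This quantity
never increases under deletions, and it is at most $2\rank X$.

To \emph{clear} $\Omega$, delete minimum covers of the two blocks that join
$\Omega$ to the complement of $3\Omega$. By Lemma~\ref{lem:separated} this
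costs at most $Kw(\Omega)$ lines. Afterwards every edge with one end in
$\Omega$ has its other end in $3\Omega$.

\begin{lemma}[Exact cut]\label{lem:cut}
Let $\Omega_0$ be a half-open interval. After deleting at most
$24K\rank X$ lines, there is a point $\xi\in\Omega_0$, not a label, such
that no edge with an end in $\Omega_0$ has $\xi$ between its ends.
\end{lemma}
\begin{proof}
Given $\Omega_h$ with $w_h=w(\Omega_h)>0$, divide it into six equal parts
and clear all six, at cost at most $6Kw_h$. Rows labelled in the second
part and rows labelled in the fifth now have disjoint supports, and so do
the columns. The values of $w$ on these two parts thus sum to at most
$w_h$. Let $\Omega_{h+1}$ be the one with the smaller value. Then
$w_{h+1}\leq w_h/2$, so we reach $w_h=0$ at total cost at most $12Kw_0$.
Take any $\xi$ in the last interval that is not a label.

Suppose a surviving edge has an end in $\Omega_h$ and has $\xi$ between its
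ends. Its ends lie in equal or adjacent cells of the grid that divides
$\Omega_h$ into six. Since $\xi$ lies in the cell $\Omega_{h+1}$, one end
lies in $\Omega_{h+1}$. By induction such an edge has an end in the last
interval. This is impossible, because $w$ vanishes there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:displacement}]
We show by induction on $p$ that a submatrix of \eqref{eq:displacement}
with rank $r$ and at most $p$ distinct labels has
\begin{equation}\label{eq:induction}
 \nu\leq54Kr\,(1+\log_{7/6}p).
\end{equation}
If $p\leq3$, clear a very short interval around each label. This removes
all edges at cost at most $6Kr$.

Otherwise list the labels as $x_1<\dots<x_p$ and put $h=\lfloor p/4\rfloor$.
Choose $i$ minimizing $x_{i+h}-x_i$, and let $\Omega=[x_i,x_{i+h})$. It
contains exactly $h$ labels. By minimality, each of its adjacent translates
$\Omega_-,\Omega_+$ contains at most $h$. Clear all three intervals. Then
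apply Lemma~\ref{lem:cut} to $\Omega_-$ and $\Omega_+$, obtaining points
$\xi_-<\xi_+$. In total at most $54Kr$ lines are deleted.

An edge with an end in $(\xi_-,\xi_+)$ has its ends in equal or adjacent
translates of $\Omega$. If it crossed $\xi_\pm$, it would have an end in
$\Omega_\pm$, which Lemma~\ref{lem:cut} forbids. The remaining matrix is
therefore block diagonal, with one block labelled inside $(\xi_-,\xi_+)$
and one outside. Their ranks sum to at most $r$. They have at most $3h$ and
$p-h$ labels respectively, and both numbers are at most $6p/7$. Induction
gives \eqref{eq:induction}. The theorem follows from $p\leq m+n$ and
$1+\log_{7/6}(m+n)\leq5.5\log_2(m+n)$.
\end{proof}

\section{The cost of fixing the design}\label{sec:gap}

For integer matrices a gap between the two ratios is easy to find. Let $C$
be the matrix $(1/(i+j))_{i,j\leq p}$ multiplied by the least common
denominator of its entries. All square submatrices of a Cauchy matrix are
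nonsingular, so $\rho(C)=1$. The entrywise product of $C$ with the rank-two
matrix $(i+j)$ is constant, so $\rho_2(C)=p$. The norm of $C$ is
$2^{O(p)}$, so the factor $\log_2(2H)$ in Theorem~\ref{thm:displacement}
cannot be replaced by any power of it with exponent below one.

To transfer this gap to a mask, we replace each entry by a large two-valued
block. The blocks come from matrices whose rank is hard to lower by
deleting lines. Write $\J$ for an all-ones matrix.

\begin{lemma}[Robust rank]\label{lem:robust}
For every $\varepsilon>0$ there are square zero-one matrices $A$ of
arbitrarily large rank $R$ with the following property. Every submatrix on
a fraction $\sigma$ of the rows and a fraction $\tau$ of the columns has
rank at least $(\sigma\tau)^\varepsilon R-1$.
\end{lemma}

The proof is in Appendix~\ref{app:robust}. Let $L$ be the order of $A$ and
put $\gamma=(2/R)^{1/(2\varepsilon)}$. A constant submatrix has rank at most
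one, and a cover of size $(1-\gamma')L$ leaves a zero submatrix with
$\sigma,\tau\geq\gamma'$. Hence
\begin{equation}\label{eq:gamma}
 \sigma\tau\leq\gamma^2\ \text{ for constant submatrices},\qquad
 \nu(A),\ \nu(\J-A)\geq(1-\gamma)L.
\end{equation}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $C\ne0$ and $F$ be real $p\times p$ matrices with $F_{ab}=0$ whenever
$C_{ab}=0$. For every $\eta>0$ there is a square zero-one matrix $A$ such
that $C'=C\otimes A+F\otimes\J$ satisfies
\[
 \frac{\rho_2(C')}{\rho(C')}\geq(1-\eta)\frac{\rho_2(C)}{\rho(C)}.
\]
\end{lemma}
\begin{proof}
We choose, in this order, a small $\theta\leq(6p)^{-2}$, a small
$\varepsilon\leq1/4$, and $A$ from Lemma~\ref{lem:robust} with $R$ large.
Then $\theta$, $\zeta=1-\theta^\varepsilon+1/R$, $\gamma$ and $1/R$ are all
as small as we please.

\emph{Lower bound on $\rho_2(C')$.} Let $X=C\circ W$ attain $\rho_2(C)$,
and put
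\[
 X'=C'\circ(W\otimes\J)=X\otimes A+(F\circ W)\otimes\J\in\D(C').
\]
Its rank is at most $R\rank X+p$. If $X_{ab}\ne0$, the corresponding block
of $X'$ takes one value where $A$ is one and a different value where $A$ is
zero. By \eqref{eq:gamma} its term rank is at least $(1-\gamma)L$. Thus
$\nu(X')\geq(1-\gamma)L\,\nu(X)$, and
\begin{equation}\label{eq:lower}
 \rho_2(C')\geq\frac LR\,\rho_2(C)\,\frac{1-\gamma}{1+p/R}.
\end{equation}

\emph{Upper bound on $\rho(C')$.} Let $Z$ be a nonzero submatrix of $C'$.
Suppose it uses a fraction $\sigma_a$ of block row $a$ and a fraction
$\tau_b$ of block column $b$. Put
$\delta=\max\{\min(\sigma_a,\tau_b):C_{ab}\ne0\}>0$.

Suppose first that $\delta\leq\theta$. The block rows and block columns
with fraction at most $\delta$ cover $Z$, so $\nu(Z)\leq2p\delta L$. The
block attaining $\delta$ has rank at least $\sqrt\delta R-2$. Since
$\rank Z\geq1$, we get $3\rank Z\geq\sqrt\delta R$. Hence
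$\nu(Z)/\rank Z\leq6p\sqrt\delta\,L/R\leq L/R$.

Suppose now that $\delta>\theta$. Let $I,J$ index the block rows and block
columns with fraction above $\theta$. Then $C_{IJ}\ne0$ and
$\nu(Z)\leq(\nu(C_{IJ})+2p\theta)L$. Write $A=PP'^T$, where both factors
have $R$ columns. Let $P_a$ and $P'_b$ consist of the rows of these factors
that $Z$ uses in block row $a$ and block column $b$. For $a\in I$ and
$b\in J$ they have rank at least $\theta^\varepsilon R-1=(1-\zeta)R$. Up to
a term of rank at most $p$, the part of $Z$ indexed by $I,J$ equals
\[
 \diag(P_a)\,(C_{IJ}\otimes\mathrm{Id}_R)\,\diag(P'_b)^T.
\]
Sylvester's rank inequality gives $\rank Z\geq R\rank C_{IJ}-2p\zeta R-p$.
The two cases together yield
\begin{equation}\label{eq:upper}
 \rho(C')\leq\frac LR\,\rho(C)\,\frac{1+2p\theta}{1-2p\zeta-p/R}.
\end{equation}
Divide \eqref{eq:lower} by \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
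Start from the integer Cauchy matrix with $\rho_2/\rho=p$, and let $2^h$
bound its entries. Apply Lemma~\ref{lem:transfer} with
$F_{ab}=-\lfloor C_{ab}/2\rfloor$. The new entries have the form
$-\lfloor C_{ab}/2\rfloor$ or $\lceil C_{ab}/2\rceil$, so the bound on
their absolute values halves. After $h$ such steps all entries lie in
$\{0,\pm1\}$. Apply the lemma once more, with $F_{ab}=1$ where $C_{ab}=-1$
and $F_{ab}=0$ elsewhere. The blocks are now $0$, $A$ or $\J-A$, so the
result is a mask.

Taking $\eta=1/(2h+2)$ in every step leaves $\rho_2/\rho\geq p/2$. Since
$\qfix\geq\rho_2$ and $\qad\leq3\rho$, this mask has $\qfix/\qad\geq p/6$.
\end{proof}

\section{Conclusion}

The largest ratio of term rank to rank over submatrices determines the
deterministic query count of a mask to within one. It determines the size
of the best fixed design to within two logarithms, and no constant factor
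would do. The loss, which resolves a fixed target in \cite{ltl}, saves at
most one query when every target must be covered deterministically.

We have not classified which of the two adaptive values a given mask takes.
Our masks show only that the adaptivity gap is unbounded, and its true
growth may lie far below $\log^2(m+n)$. The adaptive strategy lists a
finite fiber, and we make no claim about its running time.

\appendix
\section{Zero-one matrices of robust rank}\label{app:robust}

We compose a Boolean function of low degree with inner products, in the
manner of \cite{nisan}. The function is the iterated sort function
\cite{ambainis,odonnell}. The conditioning argument for constant
submatrices is taken from \cite{goos}.

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
The polynomial $g(z)=\frac12(z_1z_2+z_2z_3+z_3z_4-z_4z_1)$ takes the values
$\pm1$ on $\{\pm1\}^4$, and fixing any two variables leaves it nonconstant.
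Let $f$ be its $h$-fold iterated composition, in $w=4^h$ variables. Then
$\deg f\leq2^h$. By induction, $f$ is constant on a subcube only if at least
$3^h$ variables are fixed. Choose $h$ with $3^h/2>2^h/\varepsilon$.

For $b>4w$ and $x,y\in(\mathbb F_2^b)^w$, put
$z_i=(-1)^{\langle x_i,y_i\rangle}$ and $A_0(x,y)=(1+f(z))/2$. A monomial
$z^J$ defines a matrix of rank $2^{b|J|}$. So $R_0=\rank A_0$ is at most
$2^w2^{b2^h}$.

Take a constant submatrix containing a fraction $\mu$ of all entries, and
let $(x,y)$ be uniform on it. Choose a maximal set $I$ for which some value
of $(x_I,y_I)$ has probability at least $2^{-3b|I|/2}$. The empty set
qualifies, so $I$ exists. This probability is at most $2^{-2b|I|}/\mu$,
whence $\mu\leq2^{-b|I|/2}$.

Condition on that value. Then $x$ and $y$ remain independent. By
maximality, for every nonempty $J$ disjoint from $I$, each value of
$(x_J,y_J)$ has probability below $2^{-3b|J|/2}$. The distributions of
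$x_J$ and $y_J$ thus have Euclidean norms with product at most
$2^{-3b|J|/4}$. The Hadamard matrix defined by $z^J$ has operator norm
$2^{b|J|/2}$, so $|\mathbb E\,z^J|\leq2^{-b|J|/4}$. These bounds sum to less
than one. By Fourier inversion, every assignment of the $z_i$ with
$i\notin I$ has positive probability. So $f$ is constant on a subcube with
$|I|$ fixed variables, and
\begin{equation}\label{eq:mono}
 \mu\leq2^{-b3^h/2}.
\end{equation}

Among the nonempty submatrices of $A_0$, let $A$ maximize
$\delta^\varepsilon/(R+1)$, where $\delta$ is its fraction of the entries
and $R$ is its rank. Comparison with the submatrices of $A$ gives the
required rank inequality. Comparison with $A_0$ gives
$\delta\geq(R_0+1)^{-1/\varepsilon}$. A zero-one matrix of rank $R$ has at
most $2^R$ distinct rows and $2^R$ distinct columns. So $A$ has a constant
submatrix containing a fraction at least $4^{-R}$ of its entries, and
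\eqref{eq:mono} gives
\[
 4^{-R}\leq(R_0+1)^{1/\varepsilon}\,2^{-b3^h/2}.
\]
The right side tends to zero as $b\to\infty$, so $R\to\infty$. Finally,
repeat all rows equally often and all columns equally often to make $A$
square. This preserves the rank and the inequality.
\end{proof}

\section{Counts on mask families}\label{app:families}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
(a) Here $\rho=\min\{m,n\}$, and that many queries read off every row or
every column.

(b) On a $k$-degenerate mask, a Vandermonde design of size $k$ recovers any
array. Indeed, one repeatedly solves for the at most $k$ unknown entries on
some line. This gives both upper bounds.

If the mask has a cycle, take an induced one. One query imposes as many
linear conditions on arrays supported on this cycle as the cycle has edges.
The conditions are dependent, because $u^T(Xv)=(X^Tu)^Tv$. So some such
$X\ne0$ is invisible. To see that $X\in\D$, assign pairwise independent
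vectors $p_i\in\R^2$ to the rows of the cycle. For each of its columns,
solve the two equations $\langle p_i,p'_j\rangle=X_{ij}$. Assign the zero
vector to all other lines. By Theorem~\ref{thm:fixed}(a), no single query
succeeds.

(c) We use the scaling argument of \cite{dvir}. Let $X\in\D$ have term rank
$p\geq1$, and pass to a $p\times p$ submatrix with term rank $p$. A
nonnegative square matrix with a positive diagonal has scalings that
converge to a doubly stochastic matrix \cite{sinkhorn}. So scalings of our
submatrix converge to some $Y$ with $(Y_{ij}^2)$ doubly stochastic. The
rank and the support do not grow in the limit. The matrix $YY^T$ has unit
diagonal. By Cauchy--Schwarz,
\[
 \norm{YY^T}^2\leq p+t\sum_j\sum_{i\ne i'}Y_{ij}^2Y_{i'j}^2\leq(t+1)p.
\]
Thus $\rank X\geq(\operatorname{tr}YY^T)^2/\norm{YY^T}^2\geq p/(t+1)$, and
$\rho\leq\rho_2\leq t+1$.

(d) With probability tending to one, the mask has an all-ones square
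submatrix of order $(2+o(1))\log_2n$ \cite{sun}. This bounds $\rho$ from
below. For the upper bound, note that $\rho$ is attained on a square
submatrix whose term rank equals its order $p$. A subspace of dimension $r$
contains at most $2^r$ zero-one vectors. Choosing spanning columns, we see
that a given $p\times p$ submatrix has rank at most $\varepsilon p$ with
probability at most $2^p2^{-(1-\varepsilon)^2p^2}$. Let
$p\geq p_0=(2\log_2n+2)/(1-\varepsilon)^2$. A union bound over at most
$n^{2p}$ submatrices gives probability at most $2^{-p}$. Hence
$\rho\leq\max\{p_0,1/\varepsilon\}$ with probability tending to one.

(e) We sample from a tensor power, as in the constructions of nearly
orthogonal vectors in \cite{alon,balla}. Assume $\varepsilon<1$, and apply
Lemma~\ref{lem:robust} with $\varepsilon'=\varepsilon/9$ and $R\geq16$. Put
$\eta=2\gamma$, so that $\eta\leq R^{-1/(4\varepsilon')}<1$. By
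\eqref{eq:gamma}, after reordering lines, $A$ has a submatrix $A'$ of order
$L'\geq L/2$ with unit diagonal. Each all-ones submatrix of $A'$ has
$\sigma\tau\leq\eta^2$.

For large $\ell$, sample $n=\lfloor\eta^{-\ell/2}\rfloor$ indices of
$A'^{\otimes\ell}$ independently and uniformly. Let $M$ be the resulting
principal submatrix, with repetitions allowed. It has unit diagonal and
rank at most $R^\ell\leq(n+1)^{8\varepsilon'}$. So
$\rho\geq n^{1-\varepsilon}$ for large $\ell$.

Every all-ones submatrix of the tensor power lies in a product of $\ell$
all-ones submatrices of $A'$. There are at most $4^{L'\ell}$ such products.
In each, either the rows or the columns form a fraction at most $\eta^\ell$
of the indices. That side receives $t$ or more samples with probability at
most $(n\eta^\ell)^t\leq\eta^{\ell t/2}$. Choose $t$, independently of
$\ell$, with $4^{L'}\eta^{t/2}<1$. Then with positive probability $M$
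contains no $K_{t,t}$.
\end{proof}

\end{document}
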